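# Tight Bounds on the Trade-off Between Detours and Energy in Planar Two-Way Transportation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the total detour that passengers must accept in the worst case in order to share vehicles. The setting is a planar network of two-way roads with arbitrary origin–destination demand and free transfers. Let $Z_0$ be the total direct distance of all trips, $k$ the vehicle capacity, and $S$ the length of a shortest forest joining each origin to its destination. We show that a vehicle distance of
$$Z_0/k+O\big(S\log(2+Z_0/(kS))\big)$$
always suffices, and that the logarithm is necessary for every $k\ge2$.

For the bicriteria model of Leib, Fritzler and Leithäuser on such networks, this has two consequences. First, the Pareto frontier lies within an additive error of the frontier of the linear relaxation, and the error stays bounded as passenger volumes grow. Second, without a budget, keeping the total passenger distance below $(1+\varepsilon)Z_0$ raises the minimal energy by a factor $O(\varepsilon^{-1}\log(1/\varepsilon))$ for every fleet. This factor is best possible, already with one public mode.

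## 1 Introduction

Consolidation is the main source of savings in transportation networks, since a vehicle consumes about the same energy whether it is full or nearly empty. Network design with such economies of scale is known as buy-at-bulk design. On general undirected graphs it admits logarithmic approximation ratios [2, 3], and a constant ratio is ruled out under a standard complexity assumption [4]. More is known when all trips have a common destination. The vehicle distance then exceeds the ideal value $Z_0/k$, which corresponds to full vehicles on direct routes, by only a constant multiple of the length $S$ of a connecting tree [5]. Bounds of this form go back to Haimovich and Rinnooy Kan [6].

With many origins and destinations, filling the vehicles requires detours, so energy and convenience compete. Leib, Fritzler and Leithäuser [1] formalize this as the Modal Split Problem. They prove hardness, give approximation results for a fixed passenger flow, and bound the Pareto frontier from outside by a linear relaxation. They do not determine how far the frontier is from this bound, or how strongly the two objectives can conflict.

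For planar networks, the best answers we know of come from routing on a light spanner, as proposed by Mansour and Peleg [7]. Klein's subset spanner [8] preserves the distances between stops up to a factor $1+\varepsilon$ and has length $O(\varepsilon^{-4}S)$; see [9] for minor-free graphs. With $\Lambda=Z_0/(kS)\ge1$, it gives an excess vehicle distance of $O(S\Lambda^{4/5})$. Spanners of length $O(S/\varepsilon)$ exist if the connecting tree spans the whole graph [10], and in the Euclidean plane [11]. Even these give only $O(S\sqrt\Lambda)$.

We recall the model in Section 2 and restrict it to planar two-way networks. In Section 3 we construct networks that force an excess of $\Omega(S\log\Lambda)$. In Section 4 we prove our main result, the matching upper bound, by a randomized algorithm that is polynomial in the input size and $k$. The algorithm may use many roads, but outside a set of roads of length $O(S)$ every vehicle is exactly full. In Section 5 we use it to approximate the entire Pareto frontier additively without exceeding the budget. We also show that, without a budget, a total detour of at most $\varepsilon Z_0$ costs an energy factor of $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ in the worst case. Like the objective in [1], our guarantees concern the sum over all passengers, whereas spanners bound each individual detour.

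## 2 Model

A *planar two-way network* is a connected planar graph $G=(V,E,w)$ with positive edge lengths, in which each edge stands for two opposite arcs of that length. A demand $D:V^2\to\mathbb N_{\ge0}$ with $D(v,v)=0$ defines the set $K$ of commodities $\kappa=(s,t)$ with $D(\kappa)>0$. We assume $K\ne\emptyset$.

As in [1], a public mode $i=1,\dots,m$ has an integer capacity $k_i\ge1$. Per unit of distance it has a travel time $\tau_i$ for each passenger, and an energy consumption $\eta_i>0$ and cost $c_i$ for each vehicle. Mode $0$ is the private car. It is continuous, with $k_0=1$, $c_0=0$ and parameters $\tau_0$ and $\eta_0>0$.

A *solution* of the Modal Split Problem (MSP) consists of a flow of value $D(\kappa)$ for each commodity, a number $L(e)_i\in\mathbb N_{\ge0}$ of vehicles for each arc and public mode, and a split of the total *load* $F(e)$ into mode loads $F^i(e)$. We require $F^i(e)\le k_iL(e)_i$ for $i\ge1$, and $\sum_e w(e)\sum_{i\ge1}c_iL(e)_i\le B$ for a budget $B$. The objectives are travel time and energy:
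$$\mathrm T=\sum_e w(e)\sum_{i\ge0}\tau_iF^i(e),\qquad \mathrm H=\sum_e w(e)\Big(\eta_0F^0(e)+\sum_{i\ge1}\eta_iL(e)_i\Big).$$
Thus vehicles are installed arc by arc and transfers are free. The relaxation MSPR allows real values $L(e)_i\ge0$.

The *passenger distance* of a flow, its minimum possible value, and the *vehicle distance* at capacity $k$ are
$$Z(F)=\sum_e w(e)F(e),\qquad Z_0=\sum_\kappa D(\kappa)\operatorname{dist}(\kappa),\qquad Y_k(F)=\sum_e w(e)\lceil F(e)/k\rceil .$$
We call $Z(F)-Z_0$ the *detour*. If all modes have the same speed, then $\mathrm T$ is proportional to $Z(F)$.

Let $S$ be the minimum length of a forest that joins the two ends of every commodity. In particular $\operatorname{dist}(\kappa)\le S$ for all $\kappa$. With logarithms to base $2$, put
$$\Lambda_k=\min\{Z_0/(kS),\,|K|\},\qquad \Gamma_k=S\log(2+\Lambda_k).$$
The quantity $\Gamma_k$ is nondecreasing in each of $S$, $Z_0$ and $|K|$.

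We measure the conflict between detours and energy by the following problem.

> **MSP with Bounded Detour**
>
> *Instance:* An MSP instance with $B=\infty$, and $\varepsilon\in(0,\tfrac12]$.
>
> *Task:* Find a solution of minimal energy subject to $Z(F)\le(1+\varepsilon)Z_0$.

We denote its optimum by $\mathrm H_\varepsilon$, and the optimum without the detour constraint by $\mathrm H^*$. Finally we set $\Phi(\varepsilon)=\varepsilon^{-1}\log(1/\varepsilon)$ and $\rho=\max_{i\ge0}\eta_0k_i/\eta_i$. All implied constants are absolute, and algorithmic statements assume rational input.

## 3 Worst-Case Analysis

We begin with a network in which sharing is expensive. The lower bounds of this section allow fractional flows. The main symbols are listed at the end of the paper.

Fix $N\ge2$. For $i=1,\dots,N$ let $a_i$ be the fractional part of $i\sqrt2$, and let $b_i=i/N$. If $r\ge1$ is an integer and $p$ is the integer nearest to $r\sqrt2$, then $|2r^2-p^2|\ge1$ gives $|r\sqrt2-p|\ge1/(4r)$. Hence
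$$|a_i-a_j|\,|b_i-b_j|\ge\frac1{4N}\qquad(i\ne j).\tag{1}$$

*Line $i$* is the segment $y=a_i+b_ix$, $0\le x\le1$. Join the left endpoints of the lines by a vertical path, do the same on the right, and place a node at every crossing. This gives a planar graph $G_N$. Define a probability density on $[0,1]$ by
$$\lambda(x)=\frac{2}{x\ln N}\ \text{ for }x\ge N^{-1/2},\qquad \lambda(x)=0\ \text{ otherwise}.$$
An edge of line $i$ lying over $[x,x']$ has length $\int_x^{x'}(50\lambda+4+b_i^2)$. A vertical edge has four times its Euclidean length. Commodity $i$ travels from the left end of line $i$ to its right end.

Each line has length between $54$ and $55$. One line together with both vertical paths is a tree of length at most $67$ that contains all stops.

The next proof charges a passenger once for every scale of distance from the origin. Aldous and Kendall [12] use such a charging for Euclidean networks and obtain the square root of a logarithm. Here we combine the scales by Hardy's inequality,
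$$\int_0^1\frac{U^2}{x^2}\le4\int_0^1v^2\qquad\text{for } U(x)=\int_0^xv.$$

**Lemma 3.1.** *In $G_N$, every line is a shortest path for its commodity. Suppose each commodity has demand $M$. Then every flow with detour at most $M\ln N/3200$ satisfies*
$$\sum_{e:\,F(e)<3M/2}w(e)F(e)\ \ge\ Z_0/2 .$$

*Proof.* By scaling we may take $M=1$. Fix a commodity $i$ and the potential
$$\psi(x,y)=\int_0^x(50\lambda+4-b_i^2)+2b_iy.$$
The *reduced length* of an arc is its length minus the increase of $\psi$ along it. There are three kinds of arcs:

- A rightward arc of line $j$ has reduced length $(b_j-b_i)^2\,|\Delta x|$.
- A leftward arc has reduced length at least $7|\Delta x|$.
- A vertical arc has reduced length at least $2|\Delta y|$.

So line $i$ is a shortest path, and the excess $\delta$ of any path of commodity $i$ is the sum of its reduced lengths.

Consider such a path. For all but finitely many $x$, it first reaches abscissa $x$ inside a rightward arc of some line $j=j(x)$. Put
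$$v(x)=b_j-b_i,\qquad u(x)=a_j-a_i+xv(x),\qquad U(x)=\int_0^xv.$$
Here $u(x)$ is the height of the path above line $i$ at that moment, and $\int_0^1v^2\le\delta$.

The difference $u-U$ is produced by vertical moves, leftward moves and repeated rightward moves. The last two have equal horizontal extent, and slopes differ by at most $1$. Therefore $|u-U|\le\delta$.

Let $\Omega$ be the set of $x\ge N^{-1/2}$ with $j(x)\neq i$. We claim that
$$\int_\Omega\lambda\ \le\ 64N\delta/\ln N.\tag{2}$$
If $\delta>N^{-3/4}/2$, the right side exceeds $1$ and there is nothing to prove. Otherwise (1) gives, for $x\in\Omega$,
$$\frac1{4N}\le|v|\,(|U|+\delta+x|v|)\le|v||U|+2xv^2+\frac{\delta^2}{4x}\le|v||U|+2xv^2+\frac1{16N}.$$
Divide by $x$ and integrate. The Cauchy–Schwarz and Hardy inequalities yield
$$\frac1{8N}\int_\Omega\frac{dx}x\le\int_0^1\Big(\frac{|v||U|}x+2v^2\Big)\le4\delta,$$
which is (2).

Now decompose the flow into weighted paths and cycles. The weighted sum of the excesses of the paths is at most $\ln N/3200$. Let $o_i(x)\le1$ be the weight of the paths of commodity $i$ with $j(x)=i$. Let $F_i(x)\ge o_i(x)$ be the load of the rightward arc of line $i$ over $x$. Summing (2), and using the definition of the lengths, we get
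$$50\int\lambda\sum_io_i\ \ge\ 49N,\qquad 50\int\lambda\sum_iF_i\ \le\ Z(F)\ \le\ 56N.$$
Wherever $F_i\ge3/2$ we have $o_i\le2(F_i-o_i)$. These places therefore contribute at most $14N$ to the first integral. Hence arcs of load below $3/2$ carry a passenger distance of at least $35N\ge Z_0/2$. ∎

**Theorem 3.2.** *Let $m=1$, $k=k_1$ and $B=\infty$.*

a) *Suppose $k\ge2$ and $\rho\ge2$. For every $N\ge2$ there is a planar two-way instance with $\Lambda_k=\Theta(N)$ and*
$$\mathrm H^*\ge\eta_1\big(Z_0/k+\Omega(\Gamma_k)\big).$$

b) *Suppose $\eta_1\ge\eta_0$. For every $\varepsilon\in(0,\frac12]$ there is a planar two-way instance with*
$$\mathrm H_\varepsilon\ge\Omega\big(\min\{\rho,\Phi(\varepsilon)\}\big)\,\mathrm H^*.$$

*Proof.* In every solution, an arc consumes at least $\min\{\eta_1,\eta_0F(e)\}$ per unit of length.

a) Take $G_N$ with $M=\lfloor k/2\rfloor\ge k/3$. Then $\Lambda_k=\Theta(N)$ and $\Gamma_k=O(\ln N)$. Every arc consumes at least $\eta_1F(e)/k$ per unit of length. An arc of load below $3M/2\le3k/4$ consumes at least $4/3$ of that amount. By Lemma 3.1,
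$$\mathrm H^*\ge\frac{\eta_1}k\Big(Z_0+\min\Big\{\frac{M\ln N}{3200},\frac{Z_0}6\Big\}\Big)\ge\eta_1\Big(\frac{Z_0}k+\frac{\ln N}{9600}\Big).$$

b) Let $N$ be the largest integer with $2\le N\le\rho$ and $55\varepsilon N\le\ln N/3200$. If there is none, then $\min\{\rho,\Phi(\varepsilon)\}=O(1)$ and the claim is trivial. Otherwise $N=\Theta(\min\{\rho,\Phi(\varepsilon)\})$.

Take $G_N$ with $M=\lfloor\eta_1/\eta_0\rfloor$. As $MN\le k$, one vehicle on each arc of the tree of length at most $67$ serves everybody. So $\mathrm H^*\le134\eta_1$.

Lemma 3.1 applies to every flow with detour at most $\varepsilon Z_0\le55\varepsilon MN$. An arc of load below $3M/2$ consumes at least $\frac23\eta_0F(e)$ per unit of length. Thus $\mathrm H_\varepsilon\ge\eta_0Z_0/3\ge18\eta_0MN\ge9\eta_1N$. ∎

The same networks show that the lightness $O(1/\varepsilon)$ of [10, 11] does not extend to subsets of planar graphs.

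**Corollary 3.3.** *For every $\varepsilon\in(0,\frac12]$ there is a planar graph with a set of terminal pairs such that the following holds. Every subgraph that preserves the sum of their distances up to a factor $1+\varepsilon$ is $\Omega(\Phi(\varepsilon))$ times as long as a minimum Steiner tree on the terminals. In particular this holds for every $(1+\varepsilon)$-subset spanner.*

*Proof.* We may assume that $\varepsilon$ is small. Take $G_N$ with $M=1$ and the largest $N$ satisfying $55\varepsilon N\le\ln N/3200$. Route along shortest paths of the subgraph. By Lemma 3.1 its arcs have total length at least $Z_0/3$, so its edges have total length at least $9N$. The Steiner tree has length at most $67$. ∎

Without planarity the gap can be far larger than $\Gamma_k$. Take the complete graph on $n$ nodes with unit lengths and demands, $k=2$ and $\eta_0=\eta_1=1$. If a fraction $\varphi$ of the demand uses its direct arc, then $\mathrm H\ge\max\{\varphi,(2-\varphi)/2\}Z_0\ge\frac23Z_0$. The gap to $Z_0/2$ is of order $n^2$, while $\Gamma_2=O(n\log n)$.

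## 4 Routing with Full Vehicles

We first treat trips between boundary nodes of a disc, and then cut the network into discs. A *disc* is a plane graph whose outer face is bounded by a cycle $v_0,v_1,\dots,v_n,v_0$. For $1\le x\le n$, *boundary edge $x$* joins $v_{x-1}$ and $v_x$. Inside a disc we use planarity only through the following fact.

> $(\times)$ If $a<a'\le c<c'$, then every walk from $v_a$ to $v_c$ shares a node with every walk from $v_{a'}$ to $v_{c'}$.

A *system* $P$ is a multiset of intervals $(a,c)$ with $0\le a<c\le n$. A *realization* of $P$ assigns to each interval a walk from $v_a$ to $v_c$. For $1\le x\le y\le n$ put
$$P(x,y)=\#\{(a,c)\in P:\ a<x,\ c\ge y\},$$
and set $P(0,\cdot)=P(\cdot,n+1)=0$. The *thickness* of $P$ is $\max_xP(x,x)$. For $x_1\le x_2\le y_1\le y_2$, the number of intervals with $x_1\le a<x_2$ and $y_1\le c<y_2$ is
$$P(x_2,y_1)-P(x_1,y_1)-P(x_2,y_2)+P(x_1,y_2).\tag{3}$$

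The first lemma says when a system $Q$ of seats can carry a system $P$ of passengers. Its combinatorial content is the known rank criterion for the degeneration order on multisets of intervals [13]. It plays the role that the Okamura–Seymour theorem [14] plays for undirected capacities. We include a proof.

**Lemma 4.1.** *Let $Q(x,y)\le P(x,y)$ for all $x\le y$, with equality for $x=y$. Then every realization of $Q$ can be turned into a realization of $P$ with the same load on every arc.*

*Proof.* Suppose $Q$ contains $(a,c)$ and $(a',c')$ with $a<a'\le c<c'$. By $(\times)$ we can exchange the tails of their walks at a common node, which gives walks for $(a,c')$ and $(a',c)$. If $a'=c$, we simply concatenate the two walks. This *exchange* preserves all loads. It raises $Q(x,y)$ by one on $(a,a']\times(c,c']$ and changes no other value.

Let $g=P-Q$. If $g=0$, then $P=Q$ by (3). Otherwise it suffices, by induction on $\sum g$, to find an exchange on whose rectangle $g$ is positive.

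Choose $(x,y)$ with $g(x,y)>0$, with $x$ minimal and then $y$ minimal. Then $y>x$, and $g$ vanishes at $(x,y-1)$, $(x-1,y-1)$ and $(x-1,y)$. By (3), $Q$ contains $(a,c):=(x-1,y-1)$.

Let $x'>x$ be minimal with $g(x',y)=0$. Since $g(y,y)=0$, we have $x'\le y$. Let $y'>y$ be minimal such that $g(x'',y')=0$ for some $x''\in[x,x')$; it satisfies $y'\le n+1$. Then $g>0$ on $[x,x')\times[y,y')$, and
$$g(x',y)-g(x'',y)-g(x',y')+g(x'',y')<0.$$
By (3), $Q$ contains some $(a',c')$ with $x''\le a'<x'$ and $y\le c'<y'$. These intervals satisfy $a<a'\le c<c'$, and their rectangle lies in $[x,x')\times[y,y')$. ∎

The second lemma replaces passengers by vehicles. Its error depends on the thickness and not on the number of intervals, which is essential below. The proof runs a balancing rule, in the spirit of the chairman assignment problem [15], on a weight-balanced B-tree [16] that is built backwards in time.

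**Lemma 4.2.** *Let $P$ have thickness at most $\theta$, where $\theta\ge k$. Put $J=\lceil\log(\theta/k)\rceil$ and $h=12J+4$. Then there is a system $R$ with*
$$0\le P(x,y)-kR(x,y)\le2hk\qquad\text{for all }x\le y.$$

*Proof.* Place the intervals of $P$ at positions $1,\dots,p$ in order of their left ends. Let them *depart* one at a time in order of their right ends. When $(a,c)$ departs, it and all remaining intervals placed before it are counted by $P(c,c)$. So a departing interval is always among the first $\theta$ remaining ones.

*The cells.* For each moment we define partitions of $\{1,\dots,p\}$ into ranges, called *cells*, on levels $0,\dots,J$. Each level refines the next one. The *weight* of a cell is its number of remaining intervals. Put $u_j=4k2^j$.

Start after the last departure, with a single cell on each level, and reinsert the intervals in reverse order. After each insertion go through $j=0,\dots,J$. If a level-$j$ cell has reached weight $u_j$, split it into two cells with weights in $[u_j/4,3u_j/4]$. For $j\ge1$ we split at a border of level $j-1$, which is possible because the cells of that level have weight below $u_j/2$.

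After each such step, every level-$j$ cell has weight below $u_j$. It has weight at least $u_j/4$ unless it is the whole range. Read forwards in time, the cells therefore have the following properties.

1. Every cell has at most seven children on the level below.
2. Cells change only by merging in pairs. A level-$j$ cell formed by a merge loses at least $u_j/4\ge k$ intervals before it merges again.
3. The first cell of level $J$, called the *root*, only grows. Since $u_J/4\ge\theta$, every departure takes place in the current root.

*The tokens.* Initially put a token at each position divisible by $k$. The *deficit* of a range is its number of remaining intervals minus $k$ times its number of remaining tokens. Initially all deficits lie strictly between $-k$ and $k$, and that of the root is nonnegative.

A forward step performs the merges and one departure, and then repeats the following while the root has negative deficit. Descend from the root to level $0$ through cells of negative deficit. The cell reached contains a token; remove it.

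A departure lowers the deficit of each cell containing it by one. A removal raises only negative deficits of cells, and raises them to values below $k$. Hence a cell whose deficit is below $k$ keeps this property until it merges. A merge of two such cells has deficit below $2k$. By property 2, its deficit is below $k$ again before its next merge. By induction, every cell has deficit below $2k$ at all times.

We claim that after every step, each prefix $\{1,\dots,r\}$ has deficit of absolute value at most $hk$.

Suppose first that $r$ lies in the root. The prefix is a disjoint union of at most $6J$ cells and a part of one level-$0$ cell. Its deficit is therefore at most $12Jk+4k=hk$. The same bound holds for the rest of the root. As the root has nonnegative deficit, the prefix has deficit at least $-hk$.

If $r$ lies beyond the root, then by property 3 nothing has changed between the root and $r$. The deficit of the prefix then lies in $(-k,3k)$. This proves the claim.

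*The vehicles.* Give each token the pair $(a,c)$, where $a$ is the left end of the interval at its position and $c$ is the right end of the interval in whose step it is removed. Put $c=n$ if it is never removed. Pairs with $a\ge c$ do not count for any $x\le y$, so we discard them. The other pairs form a system $U$.

Apply the claim at the moment when all intervals with right end below $y$ have departed, to the prefix of positions with left end below $x$. This gives
$$|P(x,y)-kU(x,y)|\le hk.$$
Let $\phi(z)=\max\{z-h,0\}$ and $R(x,y)=\phi(U(x,y))$. Then $0\le P-kR\le2hk$.

It remains to check that the function $R$ comes from a system. By telescoping (3), it suffices that for all $a<c$
$$R(a+1,c)-R(a,c)\ \ge\ R(a+1,c+1)-R(a,c+1).$$
This inequality holds for $U$, with both sides nonnegative, and $U(a,c)\ge U(a,c+1)$. It passes to $R$ because $\phi$ is convex and nondecreasing. ∎

**Lemma 4.3.** *Let a disc have boundary length $\ell$, and let $d(a,c)$ be the distance from $v_a$ to $v_c$ in it. Let $P$ and $h$ be as in Lemma 4.2. Then $P$ has a realization of total length at most*
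$$\sum_{(a,c)\in P}d(a,c)+4hk\ell$$
*in which the load of every arc off the boundary is a multiple of $k$.*

*Proof.* Take $R$ from Lemma 4.2 and put $g=P-kR$. Let $Q$ consist of $k$ copies of every interval of $R$, all realized by the same shortest path, and $g(x,x)$ copies of each interval $(x-1,x)$, realized by boundary edge $x$. Lemma 4.1 applies to $Q$ and $P$. It remains to bound the length of this realization of $Q$.

Put $\mu(x,x)=d(x-1,x)$, and for $x<y$ put
$$\mu(x,y)=d(x-1,y)+d(x,y-1)-d(x-1,y-1)-d(x,y).$$
By $(\times)$, $\mu(x,y)\le0$ for $x<y$. Induction on $c-a$ gives
$$d(a,c)=\sum_{a<x\le y\le c}\mu(x,y).$$
Since $d(0,n)\ge0$, it follows that $\sum_{x<y}|\mu(x,y)|\le\sum_x\mu(x,x)\le\ell$. Therefore
$$k\sum_{(a,c)\in R}d(a,c)-\sum_{(a,c)\in P}d(a,c)=-\sum_{x\le y}\mu(x,y)g(x,y)\le2hk\ell.$$
The copies of boundary edges add at most $2hk\ell$. ∎

To obtain discs of small thickness we decompose the dual graph. We use the following planar case of the strong-diameter decomposition of Abraham, Gavoille, Gupta, Neiman and Talwar.

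**Theorem 4.4** ([17]). *There is a constant $\beta$ with the following property. Given a planar graph with nonnegative edge lengths and $\theta>0$, one can sample in polynomial time a partition of its nodes such that every part induces a subgraph of diameter at most $\theta$, and an edge of length $l$ joins different parts with probability at most $\beta l/\theta$.*

**Theorem 4.5.** *There is a constant $C\ge1$ such that the following holds for every planar two-way network, every demand and every integer $k\ge1$. There are an edge set $W$ with $w(W)\le CS$ and a flow $F$, sending each passenger along a single walk, such that the load of every arc outside $W$ is a multiple of $k$ and*
$$Z(F)\le Z_0+Ck\,\Gamma_k,\qquad Y_k(F)\le Z_0/k+C\,\Gamma_k.$$
*They can be computed in expected time polynomial in the input size and $k$.*

*Proof.* Send as many complete groups of $k$ passengers of each commodity as possible along a shortest path. Fewer than $k|K|$ passengers remain. Their total direct distance $Z'$ is at most $\min\{Z_0,k|K|S\}=kS\Lambda_k$.

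Compute a forest of length at most $2S$ that joins the ends of every commodity [18], and discard its isolated nodes. Consider one of its trees $T$. Let $S_T$ be its length and $Z_T$ the direct distance of the remaining passengers whose stops lie in $T$.

We will route these passengers with detour $O(kS_T\log(2+Z_T/(kS_T)))$, so that their loads are multiples of $k$ outside an edge set $W_T$ of length $O(S_T)$. This suffices. Indeed, let $W$ be the union of the sets $W_T$. By concavity of the logarithm the detours sum to $O(kS\log(2+Z'/(kS)))=O(k\Gamma_k)$. Moreover $Y_k(F)\le Z(F)/k+2w(W)$ and $S\le\Gamma_k$.

*Cutting the network.* Embed $G$ in the sphere and route the passengers of $T$ provisionally along shortest paths. Form the dual graph and delete the duals of the edges of $T$. Give every other dual edge, as its length, the number of these passengers who use the primal edge in either direction.

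Apply Theorem 4.4 with $\theta=\max\{k,\lceil Z_T/S_T\rceil\}$. Let $E'$ be the set of primal edges whose duals join different parts. Its expected length is at most $\beta Z_T/\theta\le\beta S_T$, and we resample until $w(E')\le2\beta S_T$. Let $W_T$ be the connected component of $T\cup E'$ that contains $T$.

Since $W_T$ is connected, each of its faces is bounded by a single closed walk. Cutting $G$ open along $W_T$ turns each face into a disc. The boundary lengths of these discs sum to $2w(W_T)$.

Break every provisional path at all its nodes in $W_T$. As all stops lie in $T$, each piece is either an edge of $W_T$ or a *leg*. A leg is a path through the interior of one disc between two distinct boundary nodes.

*The thickness.* Fix a disc. We show that the faces of $G$ that touch its boundary edges from inside all lie in one part of the partition. Two consecutive boundary edges meet at a node of $W_T$. An edge leaving this node between them is not in $T\cup E'$, because otherwise it would belong to $W_T$. The faces on its two sides thus lie in the same part. Walking around the boundary proves the assertion.

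Consequently the faces at boundary edge $x$ and at the edge $v_nv_0$ are joined by a dual path of length at most $\theta$ within their part. This path crosses no edge of $T\cup E'$, so it stays in the disc. It separates $v_0,\dots,v_{x-1}$ from $v_x,\dots,v_n$. Every leg between these two groups crosses it, so there are at most $\theta$ such legs.

*Rerouting.* The legs from $v_a$ to $v_c$ with $a<c$ therefore form a system of thickness at most $\theta$. So do the other legs, once the numbering is reversed. In every disc, apply Lemma 4.3 to both systems and replace each leg by its new walk.

Each passenger again follows a single walk in $G$, and all loads outside $W_T$ are multiples of $k$. The passenger distance grows by at most $16hk\,w(W_T)$, where $h=O(\log(2+Z_T/(kS_T)))$.

Finally, there are at most $k|K||V|$ legs, and each application of Lemma 4.1 makes at most $2hkn^2$ exchanges. All steps are thus polynomial in the input size and $k$. ∎

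By Theorem 3.2 a), the bound on $Y_k$ is optimal up to the constant $C$, for every $k\ge2$ and every order of magnitude of $\Lambda_k\ge1$.

## 5 Approximability of the Pareto Frontier

The relaxation MSPR is a linear program, and its frontier bounds that of MSP from outside. We now show that on planar two-way networks it is also accurate.

**Theorem 5.1.** *Consider a planar two-way instance with any fleet and any budget, and put $\Delta=2C\sum_{i\ge1}k_i\Gamma_{k_i}$. For every solution $X$ of MSPR there is a solution $X'$ of MSP, within the same budget, with*
$$\mathrm T(X')\le\mathrm T(X)+\tau_0\Delta,\qquad \mathrm H(X')\le\mathrm H(X)+\eta_0\Delta.$$
*It can be computed from $X$ in expected time polynomial in the input size and $\max_ik_i$.*

*Proof.* Let $z_i$ be the passenger distance covered by mode $i$ in $X$. Then $\sum_{i\ge0}z_i\ge Z_0$, and the vehicles of mode $i\ge1$ cover a distance of at least $z_i/k_i$. Put $g_i=Ck_i\Gamma_{k_i}\ge S$.

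For $i=1,\dots,m$ in turn, add unassigned passengers to a group $i$ as long as its direct distance stays at most $z_i-g_i$. The group may be empty. Each trip has length at most $S$. So either no passenger is left, or the group has direct distance at least $z_i-2g_i$.

Serve each nonempty group $i$ by mode $i$, using Theorem 4.5. Its passenger distance is at most $z_i$ and its vehicle distance is at most $z_i/k_i$. Thus no public mode needs more time, energy or budget than in $X$. The remaining passengers go by car on shortest paths and cover a distance of at most $z_0+\Delta$. ∎

Since $\Gamma_k\le S\log(2+|K|)$, the error stays bounded however many passengers the commodities contain. Rounding up a shortest path flow gives instead an error proportional to the total length of all roads used. For $m=1$, $\rho=2$ and $k_1\geq 2$, Theorem 3.2 a) shows that the energy error in Theorem 5.1 has the optimal order.

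Detours can be reduced further by running the vehicles below capacity.

**Corollary 5.2.** *For every planar two-way instance, every integer $k\geq 1$ and every $\varepsilon\in(0,\frac12]$, there is a flow with*
$$Z(F)\le(1+\varepsilon)Z_0,\qquad Y_k(F)\le(1+\varepsilon)Z_0/k+O(\Phi(\varepsilon)S).$$

*Proof.* Choose $r_0=O(\Phi(\varepsilon))$ such that $C\log(2+r)\le\varepsilon r$ for all $r\ge r_0/2$. Put $q=\min\{k,\lceil Z_0/(r_0S)\rceil\}$.

If $q=1$, use shortest paths. Otherwise $Z_0/(qS)\ge r_0/2$, so $C\Gamma_q\le\varepsilon Z_0/q$, and we apply Theorem 4.5 with capacity $q$. In both cases $Z(F)\le(1+\varepsilon)Z_0$ and
$$Y_k(F)\le Y_q(F)\le(1+\varepsilon)Z_0/q\le(1+\varepsilon)\max\{Z_0/k,\,r_0S\}.\qquad∎$$

For $k\ge Z_0/S$, the roads used by this flow form a subgraph of length $O(\Phi(\varepsilon)S)$ with total routing cost at most $(1+\varepsilon)Z_0$. This matches Corollary 3.3.

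To compare with $\mathrm H^*$, we must allow for optimal solutions that mix modes and whose public networks do not reach all stops. A clustering lemma, proved in the Appendix as Lemma A.1, deals with this.

**Theorem 5.3.** *For every planar two-way instance with $B=\infty$, every fleet and every $\varepsilon\in(0,\frac12]$,*
$$\mathrm H_\varepsilon\le O\big(\min\{\rho,\Phi(\varepsilon)\}\big)\,\mathrm H^*.$$
*For every fleet with $m=1$ and $\eta_1\ge\eta_0$, this is tight up to a constant factor.*

*Proof.* Tightness is Theorem 3.2 b). Sending everybody by car on shortest paths consumes $\eta_0Z_0\le\rho\mathrm H^*$. It remains to construct a solution with passenger distance at most $(1+6\varepsilon)Z_0$ and energy $O(\Phi(\varepsilon))\mathrm H^*$, since we can then replace $\varepsilon$ by $\varepsilon/6$.

Take a solution of energy $\mathrm H^*$. For an arc $e$, let $i(e)$ minimize the energy per seat $\eta_i/k_i$ among the car and the public modes present on $e$. Call this minimum $\pi(e)$. Put $\sigma(e)=\eta_{i(e)}$ if $i(e)\ge1$, and $\sigma(e)=0$ otherwise. Let $P_\kappa$ be a simple path for commodity $\kappa$ that is shortest with respect to $w\pi$. Then
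$$\sum_ew(e)\sigma(e)\le\mathrm H^*,\qquad\sum_\kappa D(\kappa)\sum_{e\in P_\kappa}w(e)\pi(e)\le\mathrm H^*.\tag{4}$$

For $j\in\mathbb Z$, let $A_j$ be the set of edges that have an arc with $\sigma(e)\ge2^j$. By (4),
$$\sum_j2^jw(A_j)\le2\mathrm H^*.\tag{5}$$
Let $i_j$ minimize the energy per seat among the car and the public modes with $\eta_i<2^{j+1}$, and call this minimum $\pi_j$. Every arc outside $A_{j+1}$ has $\pi(e)\ge\pi_j$.

The *level* $j(\kappa)$ is the largest $j$ with $w(P_\kappa\setminus A_j)\le\varepsilon\operatorname{dist}(\kappa)$. If there is none, put $j(\kappa)=-\infty$, with $i_{-\infty}=0$ and $\pi_{-\infty}=\eta_0$. In either case the arcs of $P_\kappa$ with $\pi(e)\ge\pi_{j(\kappa)}$ have total length more than $\varepsilon\operatorname{dist}(\kappa)$. So (4) gives
$$\sum_\kappa D(\kappa)\,\pi_{j(\kappa)}\operatorname{dist}(\kappa)\le\mathrm H^*/\varepsilon.\tag{6}$$

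Commodities with $i_{j(\kappa)}=0$ go by car on shortest paths. By (6) they consume at most $\mathrm H^*/\varepsilon$.

For each other level $j$, apply Lemma A.1 to $A_j$ and the paths of that level. It gives nodes $s'_\kappa,t'_\kappa$ on $P_\kappa$ such that the parts before $s'_\kappa$ and after $t'_\kappa$ have total length at most $2\varepsilon\operatorname{dist}(\kappa)$. Passengers travel these parts as in $P_\kappa$, using mode $i(e)$ on arc $e$. An arc with load $f$ then consumes at most $w(e)(\sigma(e)+\pi(e)f)$. By (4), this takes energy at most $2\mathrm H^*$ over all levels together.

The middle trips $(s'_\kappa,t'_\kappa)$ of level $j$ have distance at most $(1+2\varepsilon)\operatorname{dist}(\kappa)$ each. Let $Z_j$ be their total direct distance. By Lemma A.1 their ends are joined by a forest of length at most $2w(A_j)$. Serve those of positive length by mode $i_j$, using Corollary 5.2. This consumes at most
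$$2\pi_jZ_j+O\big(\Phi(\varepsilon)\,2^jw(A_j)\big).$$
By (5) and (6), the sum over $j$ is $O(\Phi(\varepsilon))\mathrm H^*$. The total passenger distance is at most $\big(2\varepsilon+(1+\varepsilon)(1+2\varepsilon)\big)Z_0\le(1+6\varepsilon)Z_0$. ∎

## A Appendix

The following lemma is a simple relative of the prize-collecting clustering of [19].

**Lemma A.1.** *Let $A$ be an edge set and $(P_\kappa)$ a finite family of simple paths. There are an edge set $A'$ with $w(A')\le2w(A)$ and nodes $s'_\kappa,t'_\kappa$, in this order on $P_\kappa$ and possibly equal, with the following properties. The two nodes are connected in $(V,A')$, and the parts of $P_\kappa$ before $s'_\kappa$ and after $t'_\kappa$ have total length at most $2w(P_\kappa\setminus A)$.*

*Proof.* We grow connected subgraphs one after another. Start a subgraph $O$ with a single node of a path that is not yet assigned. An unassigned path that meets $O$ has two *end parts*: the part up to its first node in $O$, and the part from its last node in $O$.

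As long as some end part $Q$ satisfies $w(Q)>2w(Q\setminus A)$, add it to $O$. Each addition brings a new node, so this process stops. Then assign to $O$ all unassigned paths that meet it, and let $s'_\kappa,t'_\kappa$ be their first and last nodes in $O$. The stopping condition gives the required bound on their end parts. Repeat until all paths are assigned.

Unassigned paths avoid all earlier subgraphs, and an end part has only one node in the current subgraph. Hence all added parts are edge-disjoint. Each of them satisfies $w(Q)<2w(Q\cap A)$, so their union $A'$ has length at most $2w(A)$. ∎

## Nomenclature

| Symbol | Meaning |
|---|---|
| $D$, $K$ | Demand and set of commodities |
| $\tau_i,\eta_i,c_i,k_i$ | Travel time, energy, cost and capacity of mode $i$ |
| $\mathrm T$, $\mathrm H$ | Total travel time and total energy |
| $\mathrm H^*$, $\mathrm H_\varepsilon$ | Minimal energy without and with the detour constraint |
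| $F(e)$ | Load of arc $e$ |
| $Z(F)$, $Z_0$ | Passenger distance of $F$ and its minimum |
| $Y_k(F)$ | Vehicle distance of $F$ at capacity $k$ |
| $S$ | Length of a shortest forest joining the ends of each commodity |
| $\Lambda_k$, $\Gamma_k$ | $\min\{Z_0/(kS),\lvert K\rvert\}$ and $S\log(2+\Lambda_k)$ |
| $\rho$ | Energy of a car divided by the least energy per seat |
| $\Phi(\varepsilon)$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |
| $P(x,y)$ | Number of intervals of $P$ covering boundary edges $x$ and $y$ |
| $\theta$ | Bound on the thickness of a system |
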